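# Pairwise-Uniform Multitasking Inhibits Long-Horizon Semantic Drift in Exponentiated-Gradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Which collections of tasks keep a language stable while agents learn to plan with it? Jacob, Lewis and Andreas (2021) proved that sharing an executor between two tasks prevents semantic drift in a one-step game with two messages. We study arbitrary finite Markov decision processes with horizon $H$ and $n\ge3$ messages, one per action. Tasks are relabelings of the actions, instructors are tabular and start uniform, and all agents make exponentiated-gradient updates at every state.

In this model, every fixed task mixture falls into one of two classes. If the relabelings are *pairwise uniform*, an initial executor error of order $H^{-4}$ is small enough in every environment: no meaning is ever lost, and every task converges to optimal reward. For every other mixture, some environment produces permanent drift from an error exponentially small in $H$. For mixtures that send every ordered pair of actions to every ordered pair with positive probability, we determine the exponent exactly, in terms of minimum-cost spanning arborescences. The stability guarantee also holds for training from sampled episodes with state resets.

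## 1 Introduction

Natural language is an attractive interface between planning and control because people can read it. In a **latent language policy** (Andreas et al., 2018; Hu et al., 2019), an *instructor* issues commands and an *executor* carries them out. When both agents are tuned for reward, the executor may come to interpret commands in ways no person would. This is **semantic drift**.

Jacob et al. (2021) proposed a remedy that needs no further supervision: train a single executor with several instructors, each working on a different variant of the task. They found that this reduces drift in a long-horizon strategy game. Their proof, however, concerns one decision, two messages and one parameter per agent, and they left more general games open. It does not tell us whether the remedy survives a long horizon, or how the variants should be chosen.

A long horizon introduces a new cause of drift. The value of an early action depends on how well the agents have learned what follows it, so it changes during training. An instructor may keep issuing a command after it has stopped being the best one, and meanwhile the executor is rewarded for disobeying.

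We measure how much a task mixture protects against this effect. Our model has one message per action, tasks obtained by permuting actions, uniformly initialized tabular instructors, and exponentiated-gradient updates at all states.

- Section 3 shows that single-task training can lose a word from an initial error of order $n^{-H}$, even if the executor learns slowly. It then shows that pairwise-uniform multitask training tolerates inverse-polynomial error in every environment and converges to optimal reward.
- Section 4 shows that no other fixed mixture has this property, including mixtures in which every action is needed equally often. Under a coverage condition it identifies the tolerable error as $n^{-\lambda\kappa H+o(H)}$, where $\lambda$ is the executor's learning rate and $\kappa$ is an explicit function of the mixture. It also treats the number of tasks and learning from samples.

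In this model, then, well-chosen tasks relax the accuracy required of pretraining by an exponential factor.

## 2 Background and Related Work

Drift has been observed in negotiation and translation (Lewis et al., 2017; Lee et al., 2019). Empirical remedies include visual grounding (Lee et al., 2019), iterated learning (Lu et al., 2020) and multitask training. The last of these, due to Jacob et al. (2021), is the closest earlier work and supplies our training scheme.

Theory for learning in signaling games has concentrated on a single exchange (Huttegger et al., 2010; Hu et al., 2011). Recently, Sahitaj et al. (2026) proved local convergence of first-order methods near strict separating equilibria of such games. Our question is how the safe region scales when many exchanges are chained together. Sullivan and Koller (2026) show that reward optimization permits unbounded drift and that bounding drift limits reward. They measure drift by KL divergence from a full-support reference distribution. That quantity diverges even when an executor becomes perfectly obedient, so their result is compatible with ours.

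Our proofs borrow several tools. Running exponential weights at each state is the standard view of natural policy gradient (Kakade, 2001; Even-Dar et al., 2009; Agarwal et al., 2021). Its flow is known to trace out entropy-regularized optimal policies (Müller and Cayci, 2024), and identity (6) below is a form of this fact. An executor with one learner per message resembles the swap-regret construction of Blum and Mansour (2007). Exponential weights can have large internal regret (Stoltz and Lugosi, 2005), and its inertia can be exploited by piecewise-constant payoff schedules (Deng et al., 2019). Our main lower bound builds such a schedule into a stationary environment. We also use the familiar representation of exponential weights as following a perturbed leader (see Abernethy et al., 2014). To our knowledge, the arborescence bound on weighted internal regret (Lemma 1) and the resulting drift thresholds are new.

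## 3 Multitask Communication over Long Horizons: Markov Signaling Games

An **environment** of horizon $H$ consists of:

- a finite set of **states** $S=S_1\sqcup\dots\sqcup S_H$;
- a set of **actions** $[n]=\{1,\dots,n\}$, where $n\ge3$;
- **rewards** $r(s,b)\in[0,1]$;
- **transitions** $P(\cdot\mid s,b)$ from $S_h$ to $S_{h+1}$, with the episode ending after step $H$.

There are $n$ **messages**, and message $m$ means *do action $m$*. At each step the instructor sees the state and sends a message, and the executor chooses an action. Rewards never depend on messages.

Each permutation $\sigma$ of $[n]$ defines a **task**, in which action $a$ has the reward and transition of $\sigma(a)$. A **mixture** is a distribution $\mu$ over permutations. The two signaling tasks of Jacob et al. are the two relabelings of a binary game. Their strategy-game variants are similar in spirit, since each permutes the rows of the table of attack multipliers.

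**Training.** Each task in the support of $\mu$ has an instructor $I_\sigma(m\mid s)$. All tasks share an executor $E(a\mid m,s)$, which is not told the task. Let $V_\sigma$ and $Q_\sigma$ be the current state and action values in task $\sigma$. The optimal value $V^*(s)$ is the same in all tasks. Starting from $\alpha=\theta=0$, parameters follow

$$
\dot\alpha_\sigma(s,m)=\sum_a E(a\mid m,s)\,Q_\sigma(s,a),\qquad
\dot\theta(s,m,a)=\sum_\sigma\mu(\sigma)\,I_\sigma(m\mid s)\,Q_\sigma(s,a),
\tag{1}
$$

and the policies are

$$
I_\sigma(m\mid s)\propto e^{\alpha_\sigma(s,m)},\qquad
E(a\mid m,s)\propto E_0(a\mid m,s)\exp\Big(\sum_{s'}K(s,s')\,\theta(s',m,a)\Big).
\tag{2}
$$

The right sides of (1) are derivatives of return with respect to policy probabilities, with state-visitation factors removed as in natural policy gradient. Each instructor uses its own return, and the executor uses the average over tasks.

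The pretrained executor $E_0$ is any conditional distribution, possibly with zero entries. The matrix $K$ describes how the executor generalizes across states. We assume it has nonnegative entries, row sums at most $\lambda$, and diagonal entries at least $\lambda_0>0$. The choice $K=\lambda\,\mathrm{Id}$ gives a **tabular executor with rate $\lambda$**. A constant $K$ and a state-independent $E_0$ give an executor that sees only the message, as in a Lewis game.

**Semantic drift.** The executor's **error** at state $s$ and training time $t$ is

$$\operatorname{err}(s,t)=\max_m\big(1-E(m\mid m,s)\big).$$

Its **initial error** is $\max_s\operatorname{err}(s,0)$. A run **drifts** if $\operatorname{err}(s,t)\ge\frac12$ for some $s$ and $t$. Our positive results exclude drift at all times, and our negative results produce drift that persists as $t\to\infty$.

With one task, even extremely accurate pretraining can fail.

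**Proposition 1.** *Fix $n\ge3$ and $\Lambda>0$, and let $H$ be sufficiently large. For every $\lambda\in(0,\Lambda]$, there are an environment of horizon $H$ and a tabular executor with rate $\lambda$ and initial error $100\lambda n^{1-H}$ with the following property. Action 1 is uniquely optimal at the start state $s_0$, and single-task training gives*

$$I(2\mid s_0)\to1,\qquad E(1\mid 2,s_0)\to1.$$

The agents find the right action, but they call it by the wrong name. Slowing the executor only lowers the error at which this happens. All proofs are in the appendix.

**Multitask Markov signaling games.** For $m\ne a$ and $b\ne c$, put

$$\nu_{ma}(b,c)=\Pr_{\sigma\sim\mu}\big[\sigma(m)=b,\ \sigma(a)=c\big],$$

and let $\nu_0$ be the smallest of these numbers. We call $\mu$ **covering** if $\nu_0>0$, and **pairwise uniform** if all of them equal $1/(n(n-1))$.

An **arborescence** on $[n]$ is a root $b$ together with a parent map $\pi:[n]\setminus\{b\}\to[n]$ whose iterates lead every vertex to $b$. Define

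$$
\kappa(\nu)=\max_{(b,\pi)}\ \sum_{c\ne b}\big[\nu(b,c)-\nu(\pi(c),c)\big],
\qquad
\kappa=\kappa(\mu)=\max_{m\ne a}\kappa(\nu_{ma}).
\tag{3}
$$

Thus $\kappa$ is the largest saving obtained by replacing a star with the cheapest arborescence having the same root. It lies in $[0,1]$, and it vanishes for pairwise-uniform mixtures.

Write $B=H\log n$, with natural logarithms throughout. Let $\Delta(s,b)=V^*(s)-Q^*(s,b)$ be the optimality gaps of the environment, and let $\Delta_s=\max_b\Delta(s,b)$.

**Proposition 2.** *Let $\mu$ be covering, and set $A=2n^{\lambda(\kappa H+4)}$. In any environment, suppose the initial error is at most $\varepsilon$, where*

$$
A\varepsilon\le\frac{1}{100H^2B\,\big(3nB+2/(\lambda_0\nu_0)\big)}.
\tag{4}
$$

*Then under (1)–(2), for every state $s$, time $t$ and task $\sigma$,*

$$
\operatorname{err}(s,t)\le A\varepsilon\exp\Big(-\frac{\lambda_0\nu_0}{2}\,(t\Delta_s-2B)_+\Big),
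\qquad
\int_0^\infty\big(V^*(s)-V_\sigma(s)\big)\,dt\le2B.
$$

*In particular, the run never drifts. Moreover, $V_\sigma(s)\to V^*(s)$.*

For a pairwise-uniform mixture, the error never grows by more than the factor $2n^{4\lambda}$, whatever the horizon. It tends to zero at every state that has a suboptimal action. Condition (4) involves no reward gap, and for tabular executors it does not involve the number of states.

The explanation is a relation between two kinds of regret. The executor's incentive to read $m$ as $a$ is the instructors' *internal* regret: what they would have gained by getting $a$ on the occasions when they asked for $m$. Instructors control only their *external* regret, which is a sum of internal regrets. Individual terms can be of order $H\log n$ while the sum stays small. A pairwise-uniform mixture shows the executor only the average of all the terms, and with obedient execution this average is never positive. The proof must also show that execution errors, which break the symmetry between tasks, are not amplified exponentially over the horizon.

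## 4 Multitask Communication by Design: Choosing the Tasks

### 4.1 The drift threshold

The factor $n^{\lambda\kappa H}$ in Proposition 2 is necessary.

**Proposition 3.** *Fix $n\ge3$, $\lambda>0$ and a mixture with $\kappa>0$. For all sufficiently large $H$, there are a deterministic environment with at most $nH$ states and a tabular executor with rate $\lambda$ and initial error at most $n^{-\lambda\kappa H+O(H^{2/3})}$ such that, for some message $m$ at the start state $s_0$,*

$$\lim_{t\to\infty}E(m\mid m,s_0)\le1/H.$$

*Every task nevertheless converges to optimal reward.*

Define the **drift threshold** $\varepsilon_H(\mu)$ as the supremum of those $\varepsilon$ for which no tabular executor with rate $\lambda$ and initial error at most $\varepsilon$ drifts in any environment of horizon $H$. Our main result combines the last two propositions.

**Theorem.** *Fix $n\ge3$, $\lambda>0$ and a mixture $\mu$, and train by (1)–(2). As $H\to\infty$:*

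1. *If $\mu$ is pairwise uniform, then $\varepsilon_H(\mu)=\Omega(H^{-4})$.*
2. *If $\mu$ is not pairwise uniform, then $\kappa(\mu)>0$ and $\varepsilon_H(\mu)\le n^{-\lambda\kappa(\mu)H+o(H)}$.*
3. *If $\mu$ is covering, then $\varepsilon_H(\mu)=n^{-\lambda\kappa(\mu)H+o(H)}$.*

A single task has $\kappa=1$: root the arborescence at $\sigma(m)$, and attach $\sigma(a)$ to a third vertex. The same construction gives $\kappa=1/n$ for the uniform mixture of the $n$ cyclic shifts. That mixture gives every action every role equally often, yet it still requires exponentially accurate pretraining. With two messages, such balance is the same as pairwise uniformity, so the binary game cannot distinguish the two conditions.

### 4.2 The number of tasks

Standard facts about permutations now tell us how many tasks are needed. A pairwise-uniform mixture has at least $(n-1)^2+1$ tasks. Indeed, the entries of its random permutation matrix have the same second moments as those of a uniformly random permutation matrix. The rank of the second-moment matrix is the dimension spanned by the support, and all permutation matrices together span a space of dimension $(n-1)^2+1$.

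When $n$ is a prime power, the $n(n-1)$ maps $x\mapsto ux+v$ over $\mathbb F_n$ with $u\ne0$ are pairwise uniform. For such $n$, the smallest fixed mixture with an inverse-polynomial threshold therefore has $(1+o(1))n^2$ tasks.

If the mixture may depend on the horizon, tasks can be drawn at random. Take the empirical distribution of $k\ge2n^2\max(n,H)^2\log(2n^4/\zeta)$ independent uniform permutations. By Hoeffding's inequality, with probability at least $1-\zeta$ every $\nu_{ma}(b,c)$ is within $1/(2n\max(n,H))$ of its mean. Then $\nu_0\ge1/(2n^2)$ and $\kappa\le1/H$, so Proposition 2 applies with $A\le2n^{5\lambda}$.

### 4.3 Training from sampled episodes

Suppose episodes can be started from any state. At each iteration, and for each $(\sigma,s,a)$, run one episode that begins with action $a$ at $s$ and then follows the current policies. Substitute its return for $Q_\sigma(s,a)$ in (1), and take a step of size $\eta$.

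**Proposition 4.** *Assume the hypotheses of Proposition 2, with $k$ tasks. Given $J\ge1$ and $\zeta\in(0,1)$, let $L=\log(2|S|(kn+n^2)/\zeta)$. There is a step size for which, with probability at least $1-\zeta$, the first $J$ iterates all have error at most $A\varepsilon$, and for every $\sigma$ and $s$,*

$$\frac1J\sum_{j<J}\big(V^*(s)-V^{(j)}_\sigma(s)\big)=O\Big((1+\lambda)H^3B^3\sqrt{L/J}\Big).$$

Polynomially many episodes thus suffice for near-optimal average reward without drift.

## 5 Conclusions

For exponentiated-gradient training on relabeled tasks, pairwise uniformity decides whether a fixed mixture needs polynomially or exponentially accurate pretraining. For covering mixtures, the arborescence quantity $\kappa$ gives the exact exponential rate. It can be computed from the list of tasks before any training takes place.

These results have limits. The lower bounds are worst-case over environments, and we do not claim that the power $H^{-4}$ is optimal. Our instructors start uniform, whereas the binary result of Jacob et al. allows any common initialization. We have not treated visitation-weighted updates, general neural policies, or commands that name extended behaviors.

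## A Markov signaling games: details

### Notation

We index the messages and actions of task $\sigma$ by their images under $\sigma$. Let $(Pf)(s,b)$ be the expectation of $f$ at the next state, taken to be zero in the last layer. Define

$$
\begin{aligned}
p_\sigma(\sigma m\mid s)&=I_\sigma(m\mid s),\\
W_\sigma(s)&=V^*(s)-V_\sigma(s),\\
D_\sigma(s,b)&=V^*(s)-Q_\sigma(s,\sigma^{-1}b)=\Delta(s,b)+(PW_\sigma)(s,b),\\
\tilde D_\sigma(s,\sigma m)&=\sum_aE(a\mid m,s)\,D_\sigma(s,\sigma a).
\end{aligned}
$$

Here $D_\sigma$ is the loss of an action and $\tilde D_\sigma$ is the loss of a message. Both are nonnegative, and $W_\sigma=\sum_bp_\sigma(b)\tilde D_\sigma(b)$. We omit $s$ when it is fixed.

Let $\tilde F_\sigma=\int_0^t\tilde D_\sigma$ and $G_\sigma=\int_0^tW_\sigma$. Equation (1) gives $p_\sigma(b)\propto e^{-\tilde F_\sigma(b)}$. With $Z_{ma}(s)=\theta(s,m,a)-\theta(s,m,m)$, we also have

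$$
\begin{aligned}
\dot Z_{ma}&=\sum_\sigma\mu(\sigma)\,p_\sigma(\sigma m)\big[D_\sigma(\sigma m)-D_\sigma(\sigma a)\big],\\
\frac{E(a\mid m,s)}{E(m\mid m,s)}&=\frac{E_0(a\mid m,s)}{E_0(m\mid m,s)}\exp\Big(\sum_{s'}K(s,s')Z_{ma}(s')\Big).
\end{aligned}
\tag{5}
$$

Both lower bounds use the same kind of environment. Each action at $s_0$ leads to its own **corridor**, a chain of $H-1$ states in which all actions lead to the same next state. The executor is perfect in the corridors, and by (2) it stays so.

A corridor state either has zero rewards or is a **drill of scale $\rho$**, where one action pays $\rho$ and the others pay zero. At time $t$, the reward forgone at a drill is

$$\frac{\rho(n-1)}{e^{\rho t}+n-1}=\frac{d}{dt}\,g(\rho t),\qquad g(x)=\log n-\log\big(1+(n-1)e^{-x}\big).$$

So every drill contributes total loss $\log n$, and its scale determines only when that loss arrives. The action losses at $s_0$ are the same in all tasks.

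### Single-task learning: Proof of Proposition 1

Put $C=(H-1)\log n$ and $\varepsilon=100\lambda e^{-C}$. Fill corridor 1 with drills of scale $1/H$, and leave the other corridors empty. Set $r(s_0,1)=1/H$, so that $Q^*(s_0,1)=1$.

The reward $d(t)$ forgone in corridor 1 is decreasing, and its integral $F(t)$ increases to $C$. Choose $t_1$ with $F(t_1)=C-1$. Set $\Gamma=d(t_1)\in(0,1)$ and $\delta=\varepsilon\Gamma/4$. Let $r(s_0,2)=1-\delta$ and $r(s_0,c)=1-\Gamma$ for $c\ge3$. The action losses at $s_0$ are then $(d(t),\delta,\Gamma,\dots,\Gamma)$.

The executor has just two nonzero error probabilities, $u=E(3\mid1,s_0)$ and $v=E(1\mid2,s_0)$, both initially $\varepsilon$. With $x=\log(I(1)/I(2))$,

$$
\dot x\le-(1-u-v)d-u\Gamma+\delta,
$$

$$
\tfrac{d}{dt}\operatorname{logit}u=\lambda I(1)(d-\Gamma),\qquad
\tfrac{d}{dt}\operatorname{logit}v=\lambda I(2)(\delta-d).
$$

**Before $t_1$.** Here $d\ge\Gamma\ge\delta$, so $u\ge\varepsilon\ge v$. As long as $u+v\le1/(2C)$, we have

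$$x\le-\big(1-\tfrac1{2C}\big)F\le-F/2.$$

Since $I(1)\le e^x$, the logit of $u$ rises by at most $\lambda\int e^{-F/2}\,dF\le2\lambda$. Hence $u+v\le(1+e^{2\Lambda})\varepsilon$, which is strictly below $1/(2C)$ for large $H$. The condition therefore holds up to $t_1$, and $x(t_1)\le-C+\frac32$.

**After $t_1$.** As long as $u\ge\varepsilon/2$, we have $\dot x\le d-\delta$, so

$$x(t)\le-C+\tfrac52-\delta(t-t_1).$$

The logit of $u$ therefore falls by at most $\lambda\Gamma e^{-C+5/2}/\delta=4e^{5/2}/100<\frac12$. Thus $u\ge e^{-1/2}\varepsilon>\varepsilon/2$, and the condition holds forever. It follows that $I(1)\to0$.

For $c\ge3$, the derivative of $\log(I(c)/I(2))$ is at most $d+\delta-\Gamma$, so $I(c)\to0$ as well. Hence $I(2)\to1$. The derivative of $\operatorname{logit}v$ then tends to $\lambda\delta>0$, and $v\to1$. ∎

### Internal regret and arborescences

**Lemma 1.** *Let $n\ge3$ and let $D_1,\dots,D_n$ be continuous nonnegative functions on $[0,T]$. Put $F_b(t)=\int_0^tD_b$ and $p_b\propto e^{-F_b}$, and define*

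$$G=\int_0^T\sum_bp_bD_b,\qquad R_{bc}=\int_0^Tp_b\,(D_b-D_c).$$

*For any nonnegative weights $\nu(b,c)$, $b\ne c$, of total mass at most one,*

$$\sum_{b\ne c}\nu(b,c)R_{bc}\le\kappa(\nu)\,G+3\log n.$$

*Proof.* Draw independent unit exponentials $X_b$, and set $f_b(t)=F_b(t)+\log X_b$. Let $\varphi=\min_bf_b$, and call a minimizing index $\ell(t)$ the leader.

The variable $e^{f_b(t)}$ is exponential with rate $e^{-F_b(t)}$. So for each $t$, the leader is almost surely unique and has distribution $p(t)$. By Fubini's theorem, almost surely the leader is unique for almost every $t$. At such times $\varphi'=D_\ell$. Therefore $\mathbb E[\varphi(T)-\varphi(0)]=G$.

Put $\nu(c,c)=0$ and $w(b)=\sum_c\nu(b,c)\le1$. The quantity to be bounded is the expectation of

$$Y=\int_0^Tw(\ell(t))\,\varphi'(t)\,dt-\sum_c\int_0^T\nu(\ell(t),c)\,f_c'(t)\,dt.$$

We integrate over levels instead of times. For a nondecreasing absolutely continuous $f$, let $\tau_f(y)$ be the first time it reaches $y$. For bounded Borel $\psi$,

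$$\int_0^T\psi(t)f'(t)\,dt=\int_{f(0)}^{f(T)}\psi(\tau_f(y))\,dy.$$

Apply this to every integral in $Y$, and write $\tau_c$ for $\tau_{f_c}$. Taking $\psi$ to be the indicator of the tie times shows that, for almost every $y$, the leader is unique at each of these hitting times.

Fix such a level with $\max_cf_c(0)<y<\varphi(T)$. All the hitting times exist, and $\tau_\varphi=\max_c\tau_c$. Let $b=\ell(\tau_\varphi)$, and for $c\ne b$ let $\pi(c)=\ell(\tau_c)$.

We claim that $(b,\pi)$ is an arborescence. If $\pi(c)=c$, then $\varphi(\tau_c)=y$, so $\tau_c=\tau_\varphi$ and $c=b$, a contradiction. Hence $f_{\pi(c)}(\tau_c)<y$, which gives $\tau_{\pi(c)}>\tau_c$. Following parents strictly increases the hitting time, so it must end at $b$.

The contribution of this level to $Y$ is therefore at most

$$w(b)-\sum_{c\ne b}\nu(\pi(c),c)\le\kappa(\nu).$$

Levels between $\min_cf_c(0)$ and $\max_cf_c(0)$ contribute at most one, and all remaining levels contribute at most zero. Since $\kappa(\nu)\ge0$,

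$$Y\le\kappa(\nu)\big(\varphi(T)-\varphi(0)\big)+\max_c\log X_c-\min_c\log X_c.$$

Jensen's inequality gives $\mathbb E\max_c\log X_c\le\log\mathbb E\sum_cX_c=\log n$. The variable $\min_cX_c$ is exponential with rate $n$, so $-\mathbb E\min_c\log X_c$ equals $\log n$ plus Euler's constant, which is less than $2\log n$. Taking expectations finishes the proof. ∎

### Multitask learning: Proof of Proposition 2

Set

$$\beta=\frac1{100H^2B},\qquad\xi=\frac{\beta}{6B(1+\lambda)}.$$

Note that $B>1$, and that (4) implies $A\varepsilon\le\beta$.

We prove the two displayed bounds in a stronger form, which Proposition 4 will use. The policies in force may be computed by (2) from any measurable parameters within $\xi$ of $(\alpha,\theta)$ in each coordinate. The variables $\alpha,\theta$ still denote the integrals of the right sides of (1), evaluated at the policies in force. This changes instructor probabilities by a factor of at most $e^{2\xi}$, and the odds in (5) by a factor of at most $e^{2\lambda\xi}$.

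**Step 1: a reference run.** Let $p,W,D,F,G$ be the counterparts of $p_\sigma,W_\sigma,D_\sigma,\tilde F_\sigma,G_\sigma$ for unperturbed training with a perfect executor. They do not depend on $\sigma$. Differentiation verifies that

$$
G(s,t)=-\log\Big(\frac1n\sum_be^{-F(s,b,t)}\Big),\qquad F(s,b,t)=t\Delta(s,b)+(PG)(s,b).
\tag{6}
$$

Keeping only an optimal action $b$ in the sum gives $G(s)\le\log n+(PG)(s,b)$. Hence $G\le B$.

Fix $s$ and $t$, and let $R_{bc}$ be the internal regrets of the reference run at $s$ up to time $t$. By (6),

$$\sum_bR_{bc}=G-F(c)=\log(np(c)).$$

The sum of these quantities over $c$ is at most zero, by the arithmetic–geometric mean inequality. It is also at most $2B-t\Delta_s$. Indeed, an action with gap $\Delta_s$ contributes at most $B-t\Delta_s$, and the others together contribute at most $(n-1)\log\frac n{n-1}\le1$.

Now apply Lemma 1 to the weights $\nu_{ma}-\nu_0$. Subtracting a constant does not change (3), so

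$$
\sum_{b\ne c}\nu_{ma}(b,c)R_{bc}\le\kappa B+3\log n-\nu_0(t\Delta_s-2B)_+.
\tag{7}
$$

**Step 2: an invariant.** We claim that the actual run satisfies

$$
Z_{ma}(s,t)\le\kappa B+4\log n-\tfrac{\nu_0}2(t\Delta_s-2B)_+
\tag{8}
$$

for all $s$, $t$ and $m\ne a$. These are finitely many inequalities between continuous functions of $t$, and they are strict at zero. It suffices to assume that they hold on $[0,T]$ and show that they are strict at $T$.

Insert (8) into (5) and sum over $a\ne m$. Since $K\ge0$ and $e^{2\lambda\xi}/(1-\varepsilon)\le2$, for $t\le T$ we obtain

$$
\operatorname{err}(s,t)\le A\varepsilon\exp\big(-\tfrac{\lambda_0\nu_0}2(t\Delta_s-2B)_+\big)\le\beta.
\tag{9}
$$

In particular,

$$\int_0^T\operatorname{err}(s,t)\,\Delta_s\,dt\le A\varepsilon\Big(2B+\frac2{\lambda_0\nu_0}\Big).$$

**Step 3: cumulative losses stay close to the reference.** Let $\delta_h=2\beta(H-h+1)$, so that $\delta_1\le0.02$. We show by backward induction on $h$ that

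$$
|G_\sigma(s,t)-G(s,t)|\le\delta_h\qquad(s\in S_h,\ t\le T).
\tag{10}
$$

This implies $G_\sigma\le2B$. Beyond the last layer all quantities vanish, which starts the induction.

Suppose (10) holds for layer $h+1$, and let $s\in S_h$. Since losses are nonnegative,

$$
|\tilde D_\sigma(s,b)-D_\sigma(s,b)|
\le\operatorname{err}(s,t)\max_cD_\sigma(s,c)
\le\operatorname{err}(s,t)\Big(\Delta_s+\sum_c(PW_\sigma)(s,c)\Big).
$$

The integral of the right side over $[0,T]$ is at most $A\varepsilon\big(2B+2/(\lambda_0\nu_0)+2nB\big)$, which is at most $\beta$ by (4). Also $\int_0^tD_\sigma=t\Delta+PG_\sigma$. Comparing with (6) gives

$$
|\tilde F_\sigma(s,b,t)-F(s,b,t)|\le\beta+\delta_{h+1}.
\tag{11}
$$

Let $U=-\log\big(\frac1n\sum_be^{-\tilde F_\sigma(b)}\big)$. This expression is 1-Lipschitz in the maximum norm, so $|U-G|\le\beta+\delta_{h+1}$, and hence $U\le2B$.

The derivative $\dot U$ is the average of $\tilde D_\sigma\ge0$ under probabilities proportional to $e^{-\tilde F_\sigma}$. These are within a factor $e^{2\xi}$ of $p_\sigma$. Therefore

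$$|G_\sigma-U|\le(e^{2\xi}-1)U\le6\xi B\le\beta.$$

Adding the two estimates proves (10).

**Step 4: a pointwise comparison.** By (11) and $\xi\le\beta$,

$$p_\sigma(b)\ge e^{-2\delta_1}p(b)\ge(1-2\delta_1)\,p(b).$$

By (9), the action with effect $b$ is executed with probability at least $(1-\beta)p_\sigma(b)$. Hence

$$
W_\sigma\ge(1-\beta)\sum_bp_\sigma(b)D_\sigma(b)\ge(1-3\delta_1)\sum_bp(b)D_\sigma(b).
\tag{12}
$$

Since $D_\sigma=\Delta+PW_\sigma$, backward induction gives $D_\sigma\ge(1-3\delta_1)^{H-h}D$ on layer $h$. Put $\gamma=3\delta_1H=0.06/B$. Then at every state and every time up to $T$,

$$
p_\sigma(b)D_\sigma(c)\ge(1-\gamma)\,p(b)D(c)\qquad\text{for all }b,c.
\tag{13}
$$

**Step 5: closing the invariant.** By (13), the numbers

$$y_b=\int_0^Tp_\sigma(b)D_\sigma(b)-(1-\gamma)\int_0^Tp(b)D(b)$$

are nonnegative. By (12) and (10),

$$\sum_by_b\le\frac{G_\sigma}{1-\beta}-(1-\gamma)G\le\delta_1+4\beta B+\gamma B<1.$$

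So each $y_b<1$. Using (13) once more,

$$\int_0^Tp_\sigma(b)\big[D_\sigma(b)-D_\sigma(c)\big]\le(1-\gamma)R_{bc}+1.$$

Take $b=\sigma m$ and $c=\sigma a$, average over $\sigma$, and apply (5) and (7). Since $\gamma\le\frac12$,

$$Z_{ma}(s,T)\le\kappa B+3\log n+1-\tfrac{\nu_0}2(T\Delta_s-2B)_+.$$

As $\log n>1$, inequality (8) is strict at $T$. Thus (9) and $G_\sigma\le2B$ hold for all time. These are the two required bounds.

Finally, in the unperturbed flow the parameters have bounded derivatives, and values are polynomials in the policy probabilities. So $W_\sigma(s)$ is Lipschitz in $t$. Being nonnegative and integrable, it tends to zero. ∎

### Other mixtures: Proof of Proposition 3

Constants in $O(\cdot)$ may depend on $n$, $\lambda$ and $\mu$. We use a corridor environment with

$$r(s_0,b)=1-(\text{sum of the drill scales in corridor }b).$$

The scales will be small enough that these rewards lie in $[0,1]$. Every action at $s_0$ is optimal, so all tasks converge to optimal reward. At $s_0$, all the odds $E_0(a\mid m)/E_0(m\mid m)$ with $a\ne m$ equal $e^{z_0}$, where $z_0$ is chosen below.

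**Step 1: realizing a schedule of losses.** Collect the variables $\tilde F_\sigma(b)$ and $Z_{ma}$ at $s_0$ into a vector $x$. They obey $\dot x=\Phi(x)D(t)$, where $D(t)\in\mathbb R^n$ is the vector of action losses. The matrix $\Phi$ is bounded and globally Lipschitz, because its entries are linear in softmax probabilities.

To **raise a set of actions by $y$** means to run this equation for time $y$, with $D$ equal to the indicator of that set. Consider a schedule of $J$ raises, each by an integer multiple of $\log n$, in which no action is raised by more than $(H-1)\log n$ in total. We claim that a corridor environment brings $x(\infty)$ arbitrarily close to the endpoint of the schedule.

If move $j$ raises action $b$ by $N^j_b\log n$, put $N^j_b$ drills of scale $\omega^j$ in corridor $b$. Then

$$D(t)=\sum_{j=1}^JN^j\,\tfrac d{dt}g(\omega^jt).$$

This has finite integral, so $x(\infty)$ exists. Cut time at $t_0=0$, at $t_j=\omega^{-j-1/2}$ for $0<j<J$, and at $t_J=\infty$. Let $\omega\to0$ with $H$ fixed. On $[t_{j-1},t_j]$, the integral of the $j$th term tends to $N^j\log n$, and the integrals of the other terms tend to zero. The $j$th term alone produces a time change of move $j$. Grönwall's inequality, applied on each of the $J$ intervals, proves the claim.

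**Step 2: the schedule.** Put

$$M=\lceil H^{1/3}\rceil\log n,\quad M'=\lceil H^{2/3}\rceil\log n,\quad C=(H-1)\log n-nM,\quad C'=C-M'.$$

Take an arborescence $(b,\pi)$ attaining $\kappa$ for some pair of messages. List the actions $c\ne b$ with children before parents. For each $c$ in turn:

1. raise all actions except $\pi(c)$ by $M$;
2. raise $c$ by $C$;
3. raise $\pi(c)$ by $M$.

In a **final move**, raise $b$ by $C'$. No action is raised by more than $C+(n-1)M$, so Step 1 applies.

Let $F$ record the cumulative raises. During move 2 for $c$, the parent $\pi(c)$ has not yet received its large raise, so its value of $F$ lies at least $M$ below all the others. During the final move, $F(b)$ lies at least $M'$ below all the others. Call $\pi(c)$ and $b$ the leaders of these moves.

For each ordered pair $q=(m,a)$ of distinct messages, set

$$u_q=\sum_{c\ne b}\nu_q(b,c),\qquad v_q=\sum_{c\ne b}\nu_q(\pi(c),c),\qquad Z^*=\max_q\,(u_qC'-v_qC).$$

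Then $Z^*\ge\kappa C-M'$, so $Z^*/C'\ge\kappa/2$ for large $H$. Choose

$$z_0=-\lambda(Z^*-4nM).$$

The initial error is at most $ne^{z_0}\le n^{-\lambda\kappa H+O(H^{2/3})}$.

**Step 3: the instructors follow the leaders.** Consider the condition

$$
\max_{\sigma,c}|\tilde F_\sigma(c)-F(c)|\le
\begin{cases}M/4&\text{before the final move},\\ M'/4&\text{during the final move}.\end{cases}
\tag{14}
$$

While (14) holds, every instructor gives the leader probability at least $1-ne^{-M/2}$, both in moves of type 2 and in the final move. By (5), $\dot Z_q$ is then within $ne^{-M/2}$ of $-\nu_q(\pi(c),c)$ in move 2 for $c$, and within $ne^{-M/2}$ of $u_q$ in the final move. These deviations integrate to $o(1)$. Moves of types 1 and 3 change $Z_q$ by at most $2nM$ in total.

Consequently $Z_q\le3nM$ before the final move. At time $y\in[0,C']$ into the final move,

$$
|Z_q-(u_qy-v_qC)|\le3nM.
\tag{15}
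$$

Moreover,

$$u_qy-v_qC\le\frac y{C'}\,(u_qC'-v_qC)\le\frac y{C'}Z^*\le Z^*-\frac\kappa2(C'-y).$$

The error at $s_0$ is at most $n\exp(z_0+\lambda\max_qZ_q)$. Before the final move it is therefore at most $ne^{-\lambda(Z^*-7nM)}$. This is exponentially small in $H$, so its integral over a time $O(H)$ is $o(1)$. During the final move the error is at most

$$\min\Big\{1,\ n\exp\big(7\lambda nM-\tfrac{\lambda\kappa}2(C'-y)\big)\Big\},$$

whose integral over $y$ is $O(M)=o(M')$.

Since losses in the schedule lie in $\{0,1\}$, the derivative of $\tilde F_\sigma(c)-F(c)$ is bounded in absolute value by the error. So for large $H$, equality is never reached in (14), and (14) holds throughout.

**Step 4: the outcome.** Let $q=(m,a)$ attain $Z^*$. At the end of the schedule, (15) gives $z_0+\lambda Z_q\ge\lambda nM$. Hence

$$E(m\mid m,s_0)\le e^{-\lambda nM}<\frac1{2H}$$

for large $H$. Choosing $\omega$ small enough in Step 1 finishes the proof. ∎

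### The drift threshold: Proof of the Theorem

We first show that $\kappa=0$ forces pairwise uniformity. Take distinct $b,b',c$. Consider the arborescence rooted at $b$ that attaches $c$ to $b'$ and every other vertex to $b$. By (3), $\nu_{ma}(b,c)\le\nu_{ma}(b',c)$. Exchanging $b$ and $b'$ shows that $\nu_{ma}(b,c)$ depends only on $c$.

Since $\nu_{ma}(b,c)=\nu_{am}(c,b)$, it also depends only on $b$. As $n\ge3$, any two values of $c$ admit a common $b$ distinct from both. Thus $\nu_{ma}$ is constant, as claimed.

For covering $\mu$, Proposition 2 with $\lambda_0=\lambda$ gives $\varepsilon_H(\mu)=\Omega(H^{-4}n^{-\lambda\kappa H})$. This proves part 1 and the lower bound in part 3. Proposition 3 proves part 2, and also the upper bound in part 3 when $\kappa>0$. When $\kappa=0$, the bound $\varepsilon_H\le\frac12$ suffices. ∎

### Sampled episodes: Proof of Proposition 4

Take $\eta=\xi/(H\sqrt{8JL})$, with $\xi$ as in the proof of Proposition 2. Hold the policies of iteration $j$ fixed on $[j\eta,(j+1)\eta)$. Let $\alpha(t),\theta(t)$ be the integrals of the exact right sides of (1) along these policies.

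Each coordinate maintained by the algorithm differs from the corresponding coordinate of $(\alpha(t),\theta(t))$ by two terms. One is a martingale with increments bounded by $\eta H$, because sampled returns are conditionally unbiased and lie in $[0,H]$. The other comes from the current partial step and is at most $\eta H$.

There are $|S|(kn+n^2)$ coordinates. By the maximal Azuma–Hoeffding inequality and a union bound, with probability at least $1-\zeta$ all the differences are at most

$$\eta H\big(1+\sqrt{2JL}\big)\le\xi$$

throughout $[0,J\eta]$. On this event, the stronger form of Proposition 2 applies on that interval. It bounds every error by $A\varepsilon$ and gives

$$\eta\sum_{j<J}\big(V^*(s)-V_\sigma^{(j)}(s)\big)\le2B.$$

Dividing by $J\eta$ and substituting $\xi^{-1}=600(1+\lambda)H^2B^2$ gives the stated rate. ∎
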